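# Twice Differentiable Modified Interior Distance Functions Exist Exactly on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**(Theory and Obstructions)**

**Abstract.** R. Polyak's Modified Interior Distance Functions (MIDFs) and Modified Barrier Functions (MBFs) come from his Nonlinear Rescaling (NR) principle: transform the constraints smoothly, then take the ordinary Lagrangian. We determine how far this principle reaches for a constraint $f(x)\in K$, where $K$ is a proper cone.

The Basic Theorem concerns $C^2$ rescalings whose MIDF has a local minimum at the solution of every problem $\min\{(u,x):x\in K\}$ with $u\in\operatorname{int}K^*$. Such a rescaling exists if and only if $K$ is symmetric. Its second derivative is then, up to sign, a Euclidean Jordan product.

We examine three ways around this theorem. If one general $C^2$ transformation of the objective and constraints makes the Hessian positive definite on these problems for all small $u$, then $K$ is homogeneous. Thus, even after conic reformulation, smooth NR in this sense covers exactly the semidefinite representable sets.

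Finitely many extra multipliers, updated linearly within their cone, can serve only semialgebraic cones. This excludes the exponential cone.

Finally, we allow concave rescalings with only a Lipschitz derivative. Among smooth strictly convex cones of dimension at least four, only the Lorentz cone has an exact one. In dimension three, an open family of cones does.

## 1. Introduction

P. Huard's method of centers [Huar67] solves a constrained problem by minimizing interior distance functions. These functions are infinite on the boundary, where the solution lies, and their Hessians become ill conditioned.

R. Polyak addressed this by the NR principle. He transformed the constraints [Pol92], and then both the constraints and the objective [Pol97], and used the Lagrangian of the new problem. With the optimal multipliers, the solution is an unconstrained minimizer of this Lagrangian. For a nondegenerate problem, the Hessian there is positive definite. These are the properties P3 and P5 of [Pol97]. Unlike the quadratic augmented Lagrangian, Polyak's functions are as smooth as the data. The exponential multiplier method [TseB93] belongs to the same family; see also [PolT97].

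In the same years, Yu. Nesterov and A. Nemirovskii [NesN94] proved that every proper cone has a self-concordant barrier. Interior point theory thereby extended to all conic problems.

NR followed part of the way. It was developed for semidefinite constraints in [MosZ00], [KocS03], [Noll07], and for second order cones in [ZGX11]. These constructions apply a scalar function to eigenvalues, which is possible on any symmetric cone [SunS08]. For other cones we know of no earlier construction or impossibility proof. This leaves the question: **which cones have a modified barrier in Polyak's sense?**

We assume no eigenvalues, duality or symmetry of the cone. We call a rescaling *exact* if it has property P3, locally, for linear functions minimized over the cone. Our results are the following.

1. An exact $C^2$ rescaling exists if and only if the cone is symmetric. The same holds with P5 in place of P3, for both the MIDF and the MBF (Theorem 1).
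2. If a general $C^2$ transformation of the objective and constraints has P5 for all small multipliers, the cone is homogeneous (Theorem 2). The sets that can be modeled with such cones are exactly the projections of spectrahedra (Corollary 1).
3. Suppose an exact $C^2$ MIDF uses $N$ multipliers, updated linearly within their cone. Then the interior of the original cone is a component of the complement of a determinantal hypersurface of degree $N$ (Theorem 3).
4. Exact concave rescalings with Lipschitz derivative do not exist on the exponential cone or on the nonsymmetric power and $p$-norm cones, $1<p<\infty$. Among smooth strictly convex cones, they force symmetry in dimension at least four but not in dimension three (Theorem 4).

The closest result in optimization is that self-scaled barriers exist exactly on symmetric cones [NesT97], [Gul96], [HauG02]. There, a family of maps of the cone onto its dual is part of the definition. Here we start from a local minimum condition.

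Our algebraic step is related to the theory of quadratic vector fields on tube domains [KMO70], and it ends with the Koecher–Vinberg argument [FarK94]. The boundary condition in Lemma 1 also occurs for affine diffusions [CKMT16]. C. Walsh [Wal18] characterized symmetric cones by a global order-reversing bijection. The boundary argument in Theorem 4 is in the spirit of J.-P. Benzécri [Ben60].

Sections 2–4 contain the cited facts, the definitions and the local properties. Section 5 proves the Basic Theorem. Sections 6–8 treat the three relaxations, and Section 9 gives examples.

## 2. Problem Formulation and Basic Assumptions

Let $V=\mathbb R^m$. Let $K\subset V$ be a *proper* cone: closed, convex, pointed and with nonempty interior. Its dual is $K^*$. We consider
$$\min\{f_0(x): f(x)\in K\},\qquad x\in\mathbb R^n. \tag{2.1}$$
A map $f$ is *concave* if $(u,f)$ is concave for all $u\in K^*$. The problem is convex if $f_0$ is convex and $f$ is concave.

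A pair $(z,u)$ is *complementary* if $z\in K$, $u\in K^*$ and their inner product is zero. A Karush–Kuhn–Tucker (KKT) pair $(x^*,u^*)$ satisfies $\nabla f_0(x^*)=f'(x^*)^Tu^*$, with $f(x^*)$ and $u^*$ complementary.

Let $\mathfrak g$ be the Lie algebra of the group of linear automorphisms of $K$. The cone is *homogeneous* if this group is transitive on $\operatorname{int}K$. It is *symmetric* if it is also self-dual for some inner product.

**Assertion 1** [SchV70]. *A linear map $X$ belongs to $\mathfrak g$ if and only if $(u,Xz)=0$ for all complementary $z,u$.*

**Assertion 2** [FarK94, §I.3]. *The function $\Phi(x)=\ln\int_{K^*}e^{-(u,x)}du$ is smooth on $\operatorname{int}K$, and $\Phi''\succ0$. The map $x\mapsto x^\#=-\nabla\Phi(x)$ is a bijection onto $\operatorname{int}K^*$. For every automorphism $g$ of $K$, one has $\Phi(gx)=\Phi(x)-\ln|\det g|$.*

Take $g=e^{tX}$ with $X\in\mathfrak g$. Differentiating in $t$, and then twice in $x$, gives
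$$(x^\#,Xx)=\operatorname{tr}X,\qquad \Phi''(x)Xx=X^Tx^\#, \tag{2.2}$$
$$\Phi'''(x)[Xx,b,c]=-\Phi''(x)[Xb,c]-\Phi''(x)[b,Xc]. \tag{2.3}$$
In particular, $\Phi''(x)x=x^\#$. If $Xx=0$, then $\operatorname{tr}X=0$, so $e^{tX}$ preserves both $\Phi$ and $x$. In that case
$$X\text{ is skew for }\Phi''(x),\qquad X^Tx^\#=0,\qquad \Phi'''(x)[Xc,c,c]=0\ \text{ for all }c. \tag{2.4}$$

A *Euclidean Jordan product* is a commutative bilinear product $z\circ h=L_zh$ with a unit $e$ and two further properties. First, $[L_z,L_{z^2}]=0$. Second, all $L_z$ are self-adjoint for some inner product.

**Assertion 3** [FarK94, Chs. II, III]. *A cone is symmetric if and only if it is the cone of squares of a Euclidean Jordan product. In the corresponding inner product the following hold.*

- *Every $z$ is a sum $\sum\lambda_ic_i$ over nonzero orthogonal idempotents with $\sum c_i=e$. Moreover, $z\in K$ if and only if all $\lambda_i\ge0$.*
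- *Complementary $z,u$ satisfy $z\circ u=0$.*
- *For $a\in\operatorname{int}K$, the map $P(a)=2L_a^2-L_{a^2}$ is a self-adjoint automorphism of $K$. The derivative of $a\mapsto a^{-1}$ is $-P(a)^{-1}$, and $(P(a)w)^{-1}=P(a)^{-1}w^{-1}$ for invertible $w$.*

**Assertion 4** (Maschke, Pick, Berwald; see [NomS94, Ch. II]). *A connected $C^\infty$ hypersurface of dimension at least two, with nondegenerate second fundamental form and zero Pick cubic form, lies in a quadric.*

Up to a nonzero factor, the Pick form is the trace-free part of the cubic Taylor term of the graph over the tangent plane. It therefore vanishes wherever the hypersurface has third order contact with a nonsingular quadric.

## 3. Modified Interior Distance Functions on a Cone

A *rescaling* of $K$ is a $C^1$ map $\psi$ from a neighborhood of $0\in V$ into $V$ such that
$$\psi(0)=0,\qquad \psi'(0)=I,\qquad z\in K\ \Rightarrow\ \psi(z)\in K. \tag{3.1}$$
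The NR principle also asks for the converse implication. Our impossibility results do not need it, and all our constructions satisfy it.

The condition $\psi'(0)=I$ is only a normalization. If a local diffeomorphism fixes $0$ and satisfies both implications, then $\psi'(0)$ is an automorphism of $K$. Replacing $\psi$ by $\psi'(0)^{-1}\psi$ merely renames the multipliers.

Fix a strictly feasible center $y$ and a parameter $k>0$, and put $\Delta=\Delta(y,x)=f_0(y)-f_0(x)$. The MIDF and the MBF of (2.1) are
$$F(x,y,u,k)=-\ln\Delta-k^{-1}\big(u,\psi(kf(x)/\Delta)\big), \tag{3.2}$$
$$M(x,u,k)=f_0(x)-k^{-1}\big(u,\psi(kf(x))\big). \tag{3.3}$$
The Modified Center Method finds a minimizer $\hat x$ of $F$ and replaces $u$ by
$$\hat u=\psi'(\hat z)^Tu,\qquad \hat z=kf(\hat x)/\Delta(y,\hat x). \tag{3.4}$$
For $K=\mathbb R^m_+$ and $\psi_i(z)=\ln(1+z_i)$, formulas (3.2) and (3.4) are (3.3) and (5.3) of [Pol97].

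For $u\in K^*\setminus\{0\}$ we use the *test problem*
$$\min\{(u,x):x\in K\}. \tag{3.5}$$
It has the KKT pair $(0,u)$. If $u\in\operatorname{int}K^*$, the solution is unique and sharp, and the multiplier is unique and strictly complementary.

We call $\psi$ *exact at $u$* if, for some $k>0$, the point $x=0$ is a local minimizer of the MIDF $F(\cdot,y,u,k)$ of (3.5).

## 4. Local MIDF Properties

For $\psi\in C^2$, put $B=-\psi''(0)$ and $B_u(z,h)=(u,B(z,h))$.

**Proposition 1.** *A rescaling is exact at $u$ if and only if, for some $k>0$,*
$$(u,\psi(z))\le k\ln\big(1+k^{-1}(u,z)\big)\quad\text{for all small }z. \tag{4.1}$$
*If $\psi\in C^2$, the Hessians for (3.5) at $x=0$ are*
$$F''_{xx}=(u,y)^{-2}(kB_u-uu^T),\qquad M''_{xx}=kB_u. \tag{4.2}$$
*In that case, exactness at $u$ implies*
$$B_u(z,z)\ge k^{-1}(u,z)^2\quad\text{for all }z\in V. \tag{4.3}$$

*Proof.* The map $x\mapsto z=kx/\Delta$ is a diffeomorphism near $0$, and $(u,y)/\Delta=1+k^{-1}(u,z)$. Hence
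$$F(x,y,u,k)-F(0,y,u,k)=\ln\big(1+k^{-1}(u,z)\big)-k^{-1}(u,\psi(z)).$$
This proves (4.1). Expansion to second order gives the rest. ∎

Thus exactness is a Jensen inequality for $\psi$, and it does not depend on the center.

The next proposition is the easy half of the Basic Theorem. It uses the standard logarithm of a Jordan algebra.

**Proposition 2.** *Let $K$ be symmetric, and let $\psi(z)=\ln(e+z)$ for $e+z\in\operatorname{int}K$.*

1. *The map $\psi$ is an analytic concave rescaling, and $\psi(z)\in K$ only if $z\in K$. The update (3.4) preserves $K^*$.*
2. *For a convex problem (2.1) and $u\in K^*$, the MIDF is convex in $x$ whenever $k\ge(u,e)$.*
3. *If $(x^*,u^*)$ is a KKT pair of such a problem, $\Delta(y,x^*)>0$ and $k\ge(u^*,e)$, then $x^*$ minimizes $F(\cdot,y,u^*,k)$.*

*Proof.* We use the inner product of Assertion 3. The spectral decomposition shows that $\psi(z)\in K$ if and only if $z\in K$. It also gives
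$$\psi(z)=\int_1^\infty\big(s^{-1}e-(se+z)^{-1}\big)ds,\qquad \psi'(z)=\int_1^\infty P(se+z)^{-1}ds .$$
So $\psi'(0)=I$, and $\psi'(z)$ is self-adjoint and preserves $K=K^*$.

For $a\in\operatorname{int}K$ and $\tilde h=P(a)^{-1}h$ we have
$$(a^2+th)^{-1}=P(a)^{-1}(e-t\tilde h+t^2\tilde h^2-\cdots).$$
The coefficient of $t^2$ lies in $K$, so $\psi$ is concave. The logarithm is therefore concave and order preserving. Statement 2 follows from
$$F=\big(-1+k^{-1}(u,e)\big)\ln\Delta-k^{-1}\big(u,\ln(kf(x)+\Delta e)\big).$$

Let $z,u$ be complementary. Then $z\circ u=0$, so $(z^2,u)=0$ and $z^2\circ u=0$. Hence $P(se+z)u=s^2u$, which gives $\psi'(z)u=u$. Differentiating (3.2) at $x^*$ now yields
$$\nabla_xF=\Delta^{-1}\big(\nabla f_0(x^*)-f'(x^*)^Tu^*\big)=0.$$
Together with convexity, this proves statement 3. ∎

## 5. Basic Theorem

We first describe the idea. Exactness makes every form $B_u$ positive semidefinite. Condition (3.1) makes $B_u$ vanish on the face complementary to $u$. Together they force every map $B(h,\cdot)$ to generate automorphisms of $K$. The function $\Phi$ then supplies a unit and an inner product for $B$.

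**Theorem 1.** *Let $K$ be a proper cone.*

1. *For a $C^2$ rescaling $\psi$ of $K$, the following are equivalent:*

   a) *$\psi$ is exact at every $u\in\operatorname{int}K^*$;*

   b) *for every $u\in\operatorname{int}K^*$, the MIDF Hessian in (4.2), or equivalently the MBF Hessian, is positive definite for large $k$;*

   c) *$z\circ h=B(z,h)$ is a Euclidean Jordan product whose cone of squares is $K$.*

2. *If $\psi$ is also concave, these conditions follow from exactness at a single $u\in\operatorname{int}K^*$.*
3. *A $C^2$ rescaling satisfying these conditions exists if and only if $K$ is symmetric.*

We write $z\circ h=L_zh=B(z,h)$ and $z^2=z\circ z$. We define $\tau\in V$ by $(\tau,h)=\operatorname{tr}L_h$.

**Lemma 1.** *Let $\psi$ be a $C^2$ rescaling with $z^2\in K$ for all $z\in V$. Then $L_h\in\mathfrak g$ for all $h$. Moreover, for $x\in\operatorname{int}K$,*
$$B_{x^\#}(x,h)=(\tau,h),\qquad \Phi''(x)[L_xh,h']=B_{x^\#}(h,h'). \tag{5.1}$$

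*Proof.* Let $z,u$ be complementary. For small $t>0$, condition (3.1) gives
$$0\le(u,\psi(tz))=-\tfrac12t^2B_u(z,z)+o(t^2).$$
The form $B_u$ is positive semidefinite. Hence $B_u(z,z)=0$, and therefore $(u,L_hz)=B_u(h,z)=0$ for all $h$. By Assertion 1, $L_h\in\mathfrak g$.

Formulas (5.1) are (2.2) with $X=L_h$, because $L_hx=L_xh$. ∎

**Lemma 2.** *Assume in addition that $z^2\ne0$ for all $z\in K\setminus\{0\}$. Then c) holds.*

*Proof.* 1) *Spectrum.* By (5.1), for $x\in\operatorname{int}K$ the map $L_x$ is self-adjoint and positive semidefinite for the inner product $\Phi''(x)$. By continuity, $L_z$ has real nonnegative eigenvalues for every $z\in K$.

2) *The vector $\tau$ lies in $\operatorname{int}K^*$.* Otherwise $\operatorname{tr}L_z\le0$ for some $z\in K\setminus\{0\}$. By 1), $L_z$ is then nilpotent. Take $u\in\operatorname{int}K^*$ and put $\gamma(t)=(u,e^{tL_z}z)$. This is a polynomial.

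Each $e^{tL_z}$ is an automorphism of $K$. So $\gamma(t)>0$ and $\gamma'(t)=(u,e^{tL_z}z^2)>0$ for all real $t$. No polynomial is positive and strictly increasing on the whole line.

3) *Unit.* By Assertion 2, there is $e\in\operatorname{int}K$ with $e^\#=\tau$. Put $\langle a,b\rangle=\Phi''(e)[a,b]$. From (5.1),
$$\langle L_ee,h\rangle=B_\tau(e,h)=(\tau,h)=\langle e,h\rangle .$$
Thus $L_e-I\in\mathfrak g$ annihilates $e$. It is skew by (2.4) and self-adjoint by 1). Hence $L_e=I$, and (5.1) becomes $\langle a,b\rangle=(\tau,a\circ b)$.

4) *Self-adjointness.* The commutator $X=[L_a,L_b]$ belongs to $\mathfrak g$, and $Xe=a\circ b-b\circ a=0$. By (2.4), $(\tau,Xc)=0$ for all $c$. This says that $\langle a,b\circ c\rangle=\langle b,a\circ c\rangle$. So every $L_c$ is self-adjoint.

5) *Jordan identity.* Formula (2.3), applied to $L_a$ at $e$, gives $\Phi'''(e)[a,b,c]=-2\langle a\circ b,c\rangle$. The last identity in (2.4), for $X=[L_a,L_b]$, then gives
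$$0=\langle Xc,c^2\rangle=\langle b\circ c,a\circ c^2\rangle-\langle a\circ c,b\circ c^2\rangle=\langle a,[L_{c^2},L_c]b\rangle .$$
Since $a,b$ are arbitrary, the product is a Euclidean Jordan product.

6) *The cone.* All squares lie in $K$ by assumption. Conversely, let $z=\sum\lambda_ic_i\in K$. Since $L_zc_i=\lambda_ic_i$, step 1) gives $\lambda_i\ge0$. So $z$ is a square. ∎

*Proof of Theorem 1.* Assume a). By (4.3), $(u,z^2)\ge0$ for all $u\in\operatorname{int}K^*$, so $z^2\in K$ for all $z$. For $z\in K\setminus\{0\}$, inequality (4.3) at any one interior $u$ gives $z^2\ne0$. Lemma 2 gives c).

If $\psi$ is concave, then $z^2\in K$ holds automatically, so one interior $u$ suffices. This proves statement 2.

Assume c). Then $z^2\in K\setminus\{0\}$ for every $z\ne0$. Hence $B_u\succ0$ for $u\in\operatorname{int}K^*$. By (4.2), this is equivalent to each form of b). Since the gradient of $F$ vanishes at $0$, b) implies a).

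Statement 3 follows from statement 1, Assertion 3 and Proposition 2. ∎

**Remark 1.** On a nonsymmetric cone, a concave $C^2$ rescaling therefore fails on *every* test problem with $u\in\operatorname{int}K^*$. No choice of the center or the barrier parameter makes the solution a local minimizer.

## 6. General Transformations of the Objective and the Constraints

In (3.2) the objective enters the constraints in one particular way. We now allow any smooth dependence.

Let $\phi(t)$ and $\Psi(t,z)$ be $C^2$ near the origin. Assume that $\phi'(0)=1$, that $\Psi(t,0)=0$, and that $\Psi(0,\cdot)$ is a rescaling. Replace the objective by $\phi(f_0)$ and the constraint by $\Psi(f_0,f)\in K$. For the test problem, the new Lagrangian is
$$\mathcal L_u(x)=\phi((u,x))-\big(u,\Psi((u,x),x)\big).$$

Polyak's MIDF, with $f_0(y)=1$, corresponds to $\phi(t)=-\ln(1-t)$ and $\Psi(t,z)=k^{-1}\psi(kz/(1-t))$. On the orthant its Hessian is positive definite when $u>0$ and $\sum u_i<k$. We therefore ask for P5 only for small multipliers.

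**Theorem 2.** *If $\mathcal L_u''(0)\succ0$ for all sufficiently small $u\in\operatorname{int}K^*$, then $K$ is homogeneous.*

*Proof.* Put $B=-\Psi''_{zz}(0,0)$ and $Y=\Psi''_{tz}(0,0)$. Then
$$\mathcal L_u''(0)[h,h]=B_u(h,h)+\phi''(0)(u,h)^2-2(u,h)(u,Yh).$$
Replace $u$ by $su$, divide by $s$, and let $s\downarrow0$. This gives $B_u\succeq0$ for all $u\in\operatorname{int}K^*$, so Lemma 1 applies. The same formula shows that $B_u$ is positive definite on $u^\perp$.

Fix $x\in\operatorname{int}K$ and put $u=x^\#$. By (5.1), the range of $L_x$ is the orthogonal complement of $\ker B_u$ for the inner product $\Phi''(x)$. This kernel is either zero or spanned by a vector $d$ with $(u,d)\ne0$. In the second case $\Phi''(x)[x,d]=(u,d)\ne0$. In both cases,
$$L_xV+\mathbb Rx=V.$$
Since $L_xh=L_hx$ and $L_h,I\in\mathfrak g$, we get $\mathfrak gx=V$. So every orbit of the automorphism group in $\operatorname{int}K$ is open. The interior is connected, and hence is a single orbit. ∎

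Example 1 below shows that "homogeneous" cannot be replaced by "symmetric" here. The difference disappears when reformulations are allowed.

**Corollary 1.** *For a set $Q\subset\mathbb R^n$, the following are equivalent:*

a) *$Q$ is a linear image of an affine preimage of a cone with a $C^2$ rescaling exact on $\operatorname{int}K^*$;*

b) *the same holds with a cone satisfying the hypothesis of Theorem 2;*

c) *$Q$ is a linear image of a spectrahedron.*

*Proof.* Every homogeneous cone is a linear section of a positive semidefinite cone [Fay02], [Chua03]. So Theorems 1 and 2 show that a) and b) each imply c).

Conversely, take the positive semidefinite cone with $\psi(z)=\ln(I+z)$. It satisfies a) by Proposition 2. It satisfies b) with $\phi(t)=t$ and $\Psi(t,z)=\psi(z)$. ∎

In particular, no such reformulation exists for the cone of nonnegative ternary sextics [Sch18], or for copositive matrices of order at least five [BKT22]. Both cones have self-concordant barriers.

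## 7. Modified Center Methods with Extra Multipliers

Corollary 1 allows a larger cone, but the rescaling must work on all of it. We now require it to work only on the original space $V$.

A *multiplier scheme of size $N$* for $K$ consists of the following data.

- A space $W\supset V$ of dimension $N$, and a proper cone $C\subset W$ with $K=C\cap V$ and $V\cap\operatorname{int}C\ne\emptyset$.
- A $C^2$ map $\psi$ from a neighborhood of $0\in V$ into $W$, with $\psi(0)=0$.
- Linear maps $T(z):W\to W$, defined for small $z\in V$ and differentiable at $z=0$, such that
$$T(0)=I,\qquad T(z)h=\psi'(z)h\quad(h\in V),\qquad T(z)C\subset C. \tag{7.1}$$

The MIDF is (3.2) with $u\in C^*$, and the update is $\hat u=T(\hat z)^Tu$. Conditions (7.1) say that this update is linear in the multipliers, keeps them in $C^*$, and agrees with (3.4) on $V$.

The scheme is *exact* if $\psi$ is exact at every $u\in C^*\setminus\{0\}$. Proposition 1 holds in this setting with the same proof.

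Every proper spectrahedral cone has an exact scheme. To see this, take a strictly feasible semidefinite representation and use Proposition 2, with $T(z)$ the derivative of the logarithm at $I+z$.

**Theorem 3.** *Suppose $K$ has an exact multiplier scheme of size $N$. Then there is a linear map $z\mapsto D_z$ from $V$ to real $N\times N$ matrices with two properties:*

1. *for $z\in\operatorname{int}K$, all eigenvalues of $D_z$ have positive real part;*
2. *for $z\in\partial K$, $\det D_z=0$.*

*Consequently, $\operatorname{int}K$ is a connected component of $\{z:\det D_z\ne0\}$, and $K$ is semialgebraic.*

*Proof.* Put $D_z=-T'(0)[z]$. Then $D_zh=B(z,h)$ for $h\in V$. For every real $t$,
$$e^{tD_z}=\lim_{j\to\infty}T(-tz/j)^j,$$
so $e^{tD_z}C\subset C$. We write $\preceq$ for the order defined by $C$, and note that $\operatorname{int}K=V\cap\operatorname{int}C$.

1) Let $z\in\operatorname{int}K$. By (4.3), $(u,D_zz)>0$ for all $u\in C^*\setminus\{0\}$. So $D_zz\in\operatorname{int}C$, and $D_zz\succeq cz$ for some $c>0$.

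The derivative of $e^{ct}e^{-tD_z}z$ therefore lies in $-C$. Hence
$$0\preceq e^{-tD_z}z\preceq e^{-ct}z,\qquad t\ge0 .$$
Every $w\in W$ satisfies $-rz\preceq w\preceq rz$ for some $r$. So $e^{-tD_z}\to0$ as $t\to\infty$, which proves property 1.

2) Let $z\in\partial K$. Choose $u\in C^*\setminus\{0\}$ with $(u,z)=0$, and put $u_t=e^{tD_z^T}u\in C^*$. The function $\gamma(t)=(u_t,z)$ satisfies
$$\gamma\ge0,\qquad \gamma(0)=0,\qquad \gamma'(t)=B_{u_t}(z,z)\ge0 .$$
So $\gamma$ and $\gamma'$ vanish for $t\le0$. Since $B_{u_t}\succeq0$ on $V$, we get $B_{u_t}(z,h)=0$ for $h\in V$ and $t\le0$.

Take $h\in\operatorname{int}K$. The analytic function $(u,e^{tD_z}h)$ has zero derivative for $t\le0$, so it is constant. Thus $(u,D_z^jh)=0$ for all $j\ge1$, while $(u,h)>0$.

If $D_z$ were invertible, the Cayley–Hamilton theorem would express $I$ as a combination of positive powers of $D_z$. That would give $(u,h)=0$, so property 2 holds.

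The connected set $\operatorname{int}K$ is now both open and closed in $\{z:\det D_z\ne0\}$. Components and closures of semialgebraic sets are semialgebraic. ∎

**Corollary 2.** *The exponential cone*
$$K_{\exp}=\operatorname{cl}\{(a,b,c):b>0,\ be^{a/b}\le c\}$$
*is not a linear image of an affine preimage of any cone with an exact multiplier scheme.*

*Proof.* Such images are semialgebraic by the Tarski–Seidenberg theorem. The section $b=1$ of $K_{\exp}$ is the epigraph of $e^a$, which is not semialgebraic. ∎

## 8. MIDFs with Lipschitz Gradient

Good conditioning requires bounded second derivatives, which need not be continuous. We therefore return to rescalings $\psi:V\to V$ and weaken the smoothness assumption.

Call a rescaling *admissible* if it is concave, has a Lipschitz derivative, and is exact at every $u\in\operatorname{int}K^*$. Call $K$ *strictly convex* if every boundary ray is exposed. Smoothness of $\partial K$ always refers to points other than the vertex.

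**Theorem 4.**

1. *The following cones have no admissible rescaling:*
   - *the exponential cone;*
   - *the power cones $\{z_1,z_2\ge0,\ z_1^\alpha z_2^{1-\alpha}\ge|z_3|\}$ with $0<\alpha<1$, $\alpha\ne\frac12$;*
   - *the cones $\{t\ge\|x\|_p\}$ with $m\ge3$, $1<p<\infty$, $p\ne2$.*
2. *Let $m\ge4$, and let $K$ be strictly convex with $C^\infty$ boundary. Then $K$ has an admissible rescaling if and only if it is linearly isomorphic to the Lorentz cone.*
3. *Let $h$ be a smooth $2\pi$-periodic function sufficiently close to $1$ in the $C^4$ norm. Then the cone*
$$K_h=\{(t,x)\in\mathbb R\times\mathbb R^2:\ t\ge|x|\,h(\arg x)\}$$
*has an admissible rescaling.*

We first construct a substitute for the square $B(z,z)$.

**Lemma 3.** *Suppose $K$ has an admissible rescaling. Then there is a positively 2-homogeneous map $q:V\to K$ with Lipschitz derivative such that:*

- *$q_u=(u,q)$ is convex for all $u\in K^*$;*
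- *$q(z)\ne0$ for $z\ne0$;*
- *$q_u(z)=0$ for complementary $z,u$.*

*Proof.* Put $Q(z)=2(z-\psi(z))$. For $u\in K^*$, the function $(u,Q)$ is convex with zero value and gradient at $0$. So it is nonnegative. By (3.1), it vanishes at small $z$ complementary to $u$.

The maps $Q_t(z)=t^{-2}Q(tz)$ have the same properties, and their derivatives have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence of the averages
$$q^{(j)}=j^{-1}\int_j^{2j}Q_{e^{-s}}\,ds$$
converges in $C^1$ on bounded sets to a map $q$. For fixed $r>0$ and $z$, we have $r^{-2}q^{(j)}(rz)-q^{(j)}(z)=O(1/j)$. So $q$ is positively 2-homogeneous.

Finally, (4.1) gives $q_u(z)\ge k^{-1}(u,z)^2$ for each interior $u$, with $k$ depending on $u$. Hence $q(z)\ne0$ for $z\ne0$. ∎

We draw two consequences. If $w$ spans an exposed ray, then $q(w)=\theta(w)w$ with $\theta(w)\ge c|w|$ for a constant $c>0$. If $z,u$ are complementary, then $q_u$ vanishes at $z$ together with its gradient. Combining these facts gives
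$$|w|\,(u,w)\le \mathrm{const}\cdot|u|\,|w-z|^2. \tag{8.1}$$

Next, let $w,v$ be any complementary pair and let $z\in V$. Convexity gives $0=q_v(sw)\ge q_v(z)+(v,q'(z)(sw-z))$. Letting $s\to\infty$, we obtain
$$(v,q'(z)w)\le0. \tag{8.2}$$

*Proof of Theorem 4, statements 1 and 2.* For $K_{\exp}$, take
$$z=(-1,0,0),\qquad u=(0,1,0),\qquad w=(-1,s,se^{-1/s}).$$
For $s>0$ the ray of $w$ is exposed. We have $(u,w)=s$ and $|w-z|\sim s$ as $s\downarrow0$. This contradicts (8.1).

Now let $K$ be strictly convex with $C^1$ boundary, and suppose it has an admissible rescaling. Fix nonzero complementary $z,u$, and put $D=q'(z)/\theta(z)$.

Homogeneity gives $Dz=2z$. Differentiating $q(w)=\theta(w)w$ along $\partial K$ gives $Dd\in d+\mathbb Rz$ for $d\in u^\perp$. Also $D^Tu=0$. So $D$ acts as the scalars $2,1,0$ on the successive quotients of
$$0\subset\mathbb Rz\subset u^\perp\subset V.$$
It follows that $D(D-I)(D-2I)=0$, and $D$ is diagonalizable.

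Choose coordinates $(a,x,b)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$ in which $z=(1,0,0)$, the functional $u$ is $b$, and $D(a,x,b)=(2a,x,0)$. Near $z$, the section $a=1$ of $K$ is the epigraph $b\ge\chi(x)$. Here $\chi(0)=0$, $\nabla\chi(0)=0$, and $\chi(x)>0$ for $x\ne0$.

The boundary point $w=(1,x,\chi(x))$ has the supporting functional $v=(x\cdot\nabla\chi-\chi,\,-\nabla\chi,\,1)$. Inequality (8.2) becomes
$$x\cdot\nabla\chi(x)-2\chi(x)\le0. \tag{8.3}$$
So $\chi(sx)/s^2$ is nonincreasing in $s>0$. Comparison with a small fixed sphere gives $\chi(x)\ge c'|x|^2$ near $0$, with $c'>0$.

Together with (8.1), this shows that for $w\in\partial K$ near $z$,
$$(u,w)\asymp\operatorname{dist}(w,\mathbb Rz)^2. \tag{8.4}$$
The $p$-norm and power cones are strictly convex with $C^1$ boundary. For the $p$-norm cone at $z=(1,1,0,\dots,0)$, the exponent in (8.4) is $p$. For the power cone at $z=(1,0,0)$, it is $1/(1-\alpha)$. This proves statement 1.

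Suppose now that the boundary is $C^\infty$, and expand $\chi=\chi_2+\chi_3+O(|x|^4)$. The form $\chi_2$ is positive definite. Inequality (8.3) reads $\chi_3(x)+O(|x|^4)\le0$. Since $\chi_3$ is odd, it is zero.

Thus $\partial K$ has third order contact with the quadric cone $ab=\chi_2(x)$ along the ray of $z$. This holds for every boundary ray. The boundary of a compact cross-section of $K$ therefore has positive curvature and zero Pick form. Its dimension is $m-2\ge2$, so it is an ellipsoid by Assertion 4. The converse in statement 2 is Proposition 2.

*Proof of statement 3.* Put $\rho=h+h''$, which is close to $1$ in $C^2$. Then $H(x)=|x|h(\arg x)$ is the support function of a smooth convex body $U$ with radius of curvature $\rho$. The cone $K_h^*$ is generated by the vectors $u_p=(1,-p)$ with $p\in\partial U$.

Let $e=(1,0)$. Write $z=(t,x)$ as $z=\lambda e+w$, where $\lambda=t-H(x)$ and $w=(H(x),x)$. For a large constant $c$, define
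$$G(x)=|x|\,\rho(\arg x)^{-1/3},\qquad q(z)=\lambda^2e+(2\lambda+cG(x))w,\qquad \psi(z)=z-\tfrac12q(z).$$
With $b(x)=H(x)-p\cdot x$, direct substitution gives
$$(u_p,q(z))=(u_p,z)^2+r_p(x),\qquad r_p=b\,(cG-b). \tag{8.5}$$
Each $r_p$ is 2-homogeneous and smooth away from $0$, so it has a Lipschitz gradient. The $u_p$ span $\mathbb R^3$. Hence $\psi'$ is Lipschitz and $\psi'(0)=I$.

We show that $r_p$ is nonnegative and convex. Restrict all functions to the unit circle. Let $\omega_0$ be the angle of the outer normal at $p$, and write $\arg x=\omega_0+\vartheta$.

We have $b''+b=\rho$, and $b=b'=0$ at $\vartheta=0$. So $\beta=b/(1-\cos\vartheta)$ is smooth and periodic. For $|\vartheta|\le\pi$,
$$\beta(\vartheta)=\int_0^1\frac{\vartheta\sin((1-s)\vartheta)}{1-\cos\vartheta}\,\rho(\omega_0+s\vartheta)\,ds .$$
The kernel is smooth and has integral $1$. Hence $\beta$ is close to $1$ in $C^2$, uniformly in $p$. Also $\beta(0)=\rho(\omega_0)$ and $\beta'(0)=\rho'(\omega_0)/3$.

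Put $A=\big(\beta(\rho^{-1/3}-b/c)\big)^{1/2}$. For large $c$, this function is close to $1$ in $C^2$. The exponent $-1/3$ gives $A'(0)=0$. Therefore
$$|A'(\vartheta)|\le\pi\|A''\|_\infty\sin(\vartheta/2),\qquad 0\le\vartheta\le2\pi .$$
On this interval $r_p=2c\sigma^2$, where $\sigma=A\sin(\vartheta/2)\ge0$. Moreover,
$$\sigma''+\sigma=\big(\tfrac34A+A''\big)\sin\tfrac\vartheta2+A'\cos\tfrac\vartheta2\ \ge\ \big(\tfrac34A-(1+\pi)\|A''\|_\infty\big)\sin\tfrac\vartheta2\ \ge\ 0 .$$
At $\vartheta=0$, the derivative of the periodic function $\sigma$ jumps upward. So $\sigma''+\sigma\ge0$ as a distribution on the circle. This means that the 1-homogeneous extension of $\sigma$ is convex. Since $\sigma\ge0$, the function $r_p$ is convex too.

By (8.5), $\psi$ is concave. Next,
$$\psi(z)=(\lambda-\tfrac12\lambda^2)e+\big(1-\lambda-\tfrac c2G(x)\big)w .$$
For small $z$ the coefficient of $w$ is positive. So $\psi(z)\in K_h$ if and only if $\lambda\ge0$, that is, if and only if $z\in K_h$.

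It remains to check exactness. Inequality (4.1) is unchanged when $u$ and $k$ are multiplied by the same positive number. We may therefore take $u$ to be a convex combination of the $u_p$. Then (8.5) gives $(u,q(z))\ge(u,z)^2$. Since $s-s^2/2\le2\ln(1+s/2)$ for small $|s|$, inequality (4.1) holds with $k=2$. ∎

**Remark 2.** For $h(\omega)=1+\varepsilon\cos3\omega$ with small $\varepsilon\ne0$, the body $U$ is smooth and is not an ellipse. So $K_h$ is not symmetric. Hence $C^2$ smoothness in Theorem 1 cannot be weakened to a Lipschitz derivative.

## 9. Examples

**Example 1: transforming the objective can help.** Let $K$ be the cone of positive semidefinite $3\times3$ matrices with $z_{12}=0$. This is the dual Vinberg cone, which is homogeneous but not symmetric.

Let $E=\operatorname{diag}(1,1,0)$ and $\psi(z)=z-\frac12zEz$. The $(1,2)$ entry of $\psi(z)$ is zero. For small $z$, the symmetric matrices $z(I-\frac s2Ez)$, $0\le s\le1$, have constant rank and hence constant inertia. So $\psi(z)\in K$ if and only if $z\in K$.

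For $u\in\operatorname{int}K^*$, the form $B_u(z,z)=(u,zEz)$ is nonnegative. It vanishes only on multiples of $\operatorname{diag}(0,0,1)$, where $u$ does not vanish. With $\phi(t)=-\ln(1-t)$ and $\Psi(t,z)=\psi(z)$, we get
$$\mathcal L_u''(0)=B_u+uu^T\succ0 .$$
Thus $K$ satisfies the hypothesis of Theorem 2, although it has no exact $C^2$ rescaling. This Lagrangian has the form of Polyak's exterior distance function [Pol17].

**Example 2: polyhedral cones.** Let $K$ have $r$ facets. The polynomial $\det D_z$ in Theorem 3 vanishes on every facet, so $N\ge r$. Polyak's MIDF, with one multiplier per facet, attains this bound. For instance, the cone $\{t\ge\|x\|_1\}\subset\mathbb R^m$ needs $2^{m-1}$ multipliers if no primal variables are added.

**Example 3: copositive matrices.** The copositive cone of order at least two has no exact multiplier scheme of any size. Indeed, put $z_{11}=a^2$, $z_{22}=b^2$ and $z_{12}=ab$. If $ab<0$ and all other entries are positive, then $z$ lies on the boundary.

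So $\det D_z$, as a polynomial in $a$, $b$ and the other entries, vanishes on an open set. It therefore vanishes identically. It then vanishes at the all-ones matrix, which is an interior point. This contradicts Theorem 3.

**Example 4: infinitely many multipliers.** Let $K$ be any proper cone, and let $S$ be a compact base of $K^*$. Take nonnegative measures $\mu$ on $S$ as multipliers. Put $\psi(z)(a)=\ln(1+(a,z))$, and update $\mu$ by the factor $(1+(a,z))^{-1}$. Jensen's inequality gives (4.1) with $k=\mu(S)$. So finiteness of $N$ is essential in Theorem 3.

## 10. Concluding Remarks

Polyak's functions combine three features. They are linear in the multipliers, twice differentiable, and minimized exactly at the solution. For the MIDF, Theorem 1 shows that this combination characterizes symmetric cones. The universal barrier of [NesN94] thus has no counterpart of this kind.

All our obstructions occur at solutions where the constraint takes its value at the vertex of the cone. They do not exclude methods that work only near smooth boundary points. Nor do they concern Lagrangians that are nonlinear in the multipliers, such as the quadratic augmented Lagrangian or general Bregman constructions [Lau26].

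Theorem 1 and Corollary 1 are complete characterizations. The other results leave three questions open.

First, which homogeneous cones satisfy the hypothesis of Theorem 2?

Second, must a cone with an exact multiplier scheme be spectrahedral? We proved that this condition is sufficient, but the necessary condition in Theorem 3 is weaker.

Third, which cones have admissible rescalings? Theorem 4 settles this for smooth strictly convex cones of dimension at least four, and for the standard cones listed there.

## References

[Ben60] Benzécri, J.-P., Sur les variétés localement affines et localement projectives, *Bull. Soc. Math. France*, Vol. 88 (1960), pp. 229–332.

[BKT22] Bodirsky, M., Kummer, M., Thom, A., Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312 (2022).

[Chua03] Chua, C.B., Relating homogeneous cones and positive definite cones via T-algebras, *SIAM J. Optim.*, Vol. 14 (2003), pp. 500–506.

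[CKMT16] Cuchiero, C., Keller-Ressel, M., Mayerhofer, E., Teichmann, J., Affine processes on symmetric cones, *J. Theoret. Probab.*, Vol. 29 (2016), pp. 359–422.

[FarK94] Faraut, J., Korányi, A., *Analysis on Symmetric Cones*, Oxford University Press (1994).

[Fay02] Faybusovich, L., On Nesterov's approach to semi-infinite programming, *Acta Appl. Math.*, Vol. 74 (2002), pp. 195–215.

[Gul96] Güler, O., Barrier functions in interior point methods, *Math. Oper. Res.*, Vol. 21 (1996), pp. 860–885.

[HauG02] Hauser, R., Güler, O., Self-scaled barrier functions on symmetric cones and their classification, *Found. Comput. Math.*, Vol. 2 (2002), pp. 121–143.

[Huar67] Huard, P., Resolution of mathematical programming with nonlinear constraints by the method of centres, in *Nonlinear Programming*, North-Holland (1967), pp. 207–219.

[KMO70] Kaup, W., Matsushima, Y., Ochiai, T., On the automorphisms and equivalences of generalized Siegel domains, *Amer. J. Math.*, Vol. 92 (1970), pp. 475–498.

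[KocS03] Kočvara, M., Stingl, M., PENNON: a code for convex nonlinear and semidefinite programming, *Optim. Methods Softw.*, Vol. 18 (2003), pp. 317–333.

[Lau26] Laude, E., All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization, arXiv:2602.15710 (2026).

[MosZ00] Mosheyev, L., Zibulevsky, M., Penalty/barrier multiplier algorithm for semidefinite programming, *Optim. Methods Softw.*, Vol. 13 (2000), pp. 235–261.

[NesN94] Nesterov, Yu., Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM (1994).

[NesT97] Nesterov, Yu., Todd, M.J., Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.*, Vol. 22 (1997), pp. 1–42.

[Noll07] Noll, D., Local convergence of an augmented Lagrangian method for matrix inequality constrained programming, *Optim. Methods Softw.*, Vol. 22 (2007), pp. 777–802.

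[NomS94] Nomizu, K., Sasaki, T., *Affine Differential Geometry*, Cambridge University Press (1994).

[Pol92] Polyak, R., Modified barrier functions (theory and methods), *Math. Programming*, Vol. 54 (1992), pp. 177–222.

[Pol97] Polyak, R., Modified interior distance functions (theory and methods), report, George Mason University; published version in *Contemp. Math.*, Vol. 209 (1997), pp. 183–209. We use the numbering of the report.

[Pol17] Polyak, R., Exterior distance function, arXiv:1706.08541 (2017).

[PolT97] Polyak, R., Teboulle, M., Nonlinear rescaling and proximal-like methods in convex optimization, *Math. Programming*, Vol. 76 (1997), pp. 265–284.

[Sch18] Scheiderer, C., Spectrahedral shadows, *SIAM J. Appl. Algebra Geom.*, Vol. 2 (2018), pp. 26–44.

[SchV70] Schneider, H., Vidyasagar, M., Cross-positive matrices, *SIAM J. Numer. Anal.*, Vol. 7 (1970), pp. 508–519.

[SunS08] Sun, D., Sun, J., Löwner's operator and spectral functions in Euclidean Jordan algebras, *Math. Oper. Res.*, Vol. 33 (2008), pp. 421–445.

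[TseB93] Tseng, P., Bertsekas, D.P., On the convergence of the exponential multiplier method for convex programming, *Math. Programming*, Vol. 60 (1993), pp. 1–19.

[Wal18] Walsh, C., Gauge-reversing maps on cones, and Hilbert and Thompson isometries, *Geom. Topol.*, Vol. 22 (2018), pp. 55–104.

[ZGX11] Zhang, L., Gu, J., Xiao, X., A class of nonlinear Lagrangians for nonconvex second order cone programming, *Comput. Optim. Appl.*, Vol. 49 (2011), pp. 61–99.
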